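# CRAMÉR'S THEOREM AND CUMULANT BOUNDS FOR QUADRATIC FORMS IN INDEPENDENT SUBGAUSSIAN RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $Z$ be standard normal, and let $X_i$, $i=0,\pm1,\dots$, be independent real random variables with mean zero which, for some $\lambda>0$, satisfy the subgaussian condition

$$EX_i^{2k}\le\lambda^{2k}EZ^{2k},\qquad k=1,2,\dots. \tag{1}$$

Call the $X$'s *symmetric to order $m$* if their moments of orders $1,3,\dots,2m-1$ vanish. Thus $m=1$ is no further restriction, while $m=\infty$ means that the distributions are symmetric. Take a nonzero array $A=((a_{ij}))$ with $a_{ij}=a_{ji}$ and $\Lambda^2=\sum|a_{ij}|^2<\infty$. Write $\|A\|$ for its operator norm on $l_2$ (the signs of the entries are retained), and put

$$S=\sum_{i,j}a_{ij}(X_iX_j-EX_iX_j),\qquad \Delta=\Lambda/\|A\|\ge1. \tag{2}$$

The series converges in quadratic mean. For real $A$ set

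$$\sigma^2=ES^2,\qquad \mathcal I(x)=\sup_{\theta\ge0}\,[\theta x\sigma-\log Ee^{\theta S}].$$

We shall determine the tail of $S$ up to a small relative error.

**THEOREM 1.** *Let $A$ be real, let the $X$'s be symmetric to order $m$, $1\le m\le\infty$, and suppose $\sigma^2\ge\eta\lambda^4\Lambda^2$ with $\eta>0$. There are positive constants $c$ and $C$, depending only on $m$ and $\eta$, such that for $0\le x\le c\Delta^{m/(m+1)}$ (the exponent is $1$ when $m=\infty$),*

$$\left|\frac{P\{S\ge x\sigma\}}{e^{x^2/2-\mathcal I(x)}\,P\{Z\ge x\}}-1\right|\le C\,\frac{1+x}{\Delta},\qquad \Big|\mathcal I(x)-\frac{x^2}2\Big|\le C\,\frac{x^3}{\Delta}. \tag{3}$$

*In particular, with no symmetry assumed,*

$$\left|\frac{P\{S\ge x\sigma\}}{P\{Z\ge x\}}-1\right|\le C\,\frac{1+x^3}{\Delta}\qquad\text{for } 0\le x\le c\Delta^{1/3}. \tag{4}$$

Theorem 1 rests on two results about the Laplace transform. In both there are finitely many variables $X_1,\dots,X_n$, and the symmetric matrix $A$ may be complex. We write $Q=\sum a_{ij}X_iX_j$, and $\kappa_k$ for the $k$th cumulant. Logarithms are continued from $A=0$ along rays.

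**THEOREM 2.** (a) *There are absolute constants $c,C>0$ such that $\lambda^2\|A\|\le c$ implies*

$$|Ee^{S}|\le C\exp\{\tfrac12\operatorname{Re}ES^2+C\lambda^6\|A\|\Lambda^2\}. \tag{5}$$

(b) *Let the $X$'s be symmetric to order $m<\infty$. There are $c_m,C_m>0$, depending only on $m$, such that $\lambda^{2m+2}\|A\|^m\Lambda\le c_m$ implies $Ee^S\ne0$ and*

$$|\log Ee^S-\tfrac12ES^2|\le C_m\lambda^6\|A\|\Lambda^2. \tag{6}$$

(c) *Suppose also that the $X$'s have a common distribution with $EX_1^{2m+1}\neq0$. Then there is a sequence of complex multiples of real symmetric matrices, of growing size, along which $Ee^S=0$, $\|A\|\to0$, and $\|A\|^m\Lambda$ stays bounded.*

For symmetric distributions there is an exact answer. Given a random variable $X$ and $\rho>0$, put $\varphi(s)=Ee^{sX^2}$ and consider the condition

$$\varphi \text{ is finite and nonzero, and }\ \operatorname{Re}\Big[1+\frac{4s\varphi'(s)}{\varphi(s)}\Big]>0,\quad\text{on the disc } |s|<\rho. \tag{7}$$

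It says that $s\varphi(s)^4$ maps this disc univalently onto a domain starlike about zero.

**THEOREM 3.** (a) *If each $X_i$ is symmetric and satisfies (7), then $Ee^Q\ne0$ whenever $\|A\|<\rho$. Moreover, for every complex symmetric $A$, with singular values $b_1,\dots,b_n$,*

$$|\kappa_k(Q)|\le\frac{(k-1)!}{2\rho^{k}}\sum_ib_i^k,\qquad k=1,2,\dots. \tag{8}$$

(b) *Condition (1) implies (7) with $\rho=1/(8\lambda^2)$.*

(c) *Conversely, let the $X$'s have a common distribution. Suppose that (8) holds for all $n$ and all complex symmetric $A$, or merely that $\varphi$ is finite on $(0,\rho)$ and $Ee^Q\ne0$ for all $n$ and all such $A$ with $\|A\|<\rho$. Then the distribution is symmetric and satisfies (7).*

Hanson and Wright [8] bounded the tail of $S$ by dominating its moments by those of a Gaussian form. Inequality (8) is a comparison of the same kind for cumulants, since its right side is the $k$th cumulant of $\sum b_iZ_i^2/(2\rho)$ with independent standard normal $Z_i$. By part (c), the best $\rho$ for a given law is the radius of starlikeness of $s\varphi(s)^4$. This is $\frac12$ for the standard normal law and $\frac14$ for random signs.

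The authors of [8] wished to dispense with symmetry. For the tail bound this was done by Wright [15]; see [11] for the version with the present norm, and [16] for sharp constants. Theorems 2 and 3 show that symmetry is necessary for (8), and they measure the loss caused by the first nonzero odd moment.

The closest results on relative errors known to us are these. The cumulant method of Saulis and Statulevičius [14] uses $\max_i\sum_j|a_{ij}|$, which can exceed $\|A\|$ by a factor $n^{1/2}$. Row sums also govern the zero-free region obtained for random signs in [1]. Fang and Koike [5, Theorem 3.4] proved (4) with an additional logarithmic term, for bounded variables and zero diagonal, and they treated subgaussian variables on a shorter range. An absolute error of order $1/\Delta$ is due to Götze and Tikhomirov [7].

The error and range in (4) are of the best possible order already when $S$ is a centered chi-squared variable. For symmetric variables, (3) covers, up to a constant factor, the whole range on which the Hanson–Wright bound is of Gaussian type. For finite $m$, Theorem 2(c) shows that the exponent $m/(m+1)$ marks the limit of convergence of the cumulant series. We do not claim that (3) fails beyond it.

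The problem behind [8] was the estimation of the spectral density of a moving average. Suppose that density is bounded, and that the innovations are identically distributed, satisfy our assumptions, and have nonconstant squares. Then the variance condition of Theorem 1 holds with $\eta$ depending only on their law. Smooth the periodogram of $n$ observations with a window bounded by a constant times $M$. The resulting form has $\|A\|=O(M/n)$. If its variance has the usual order $M/n$, then $\Delta$ is at least of order $(n/M)^{1/2}$. So (3) applies for $x$ up to order $(n/M)^{1/4}$, and for symmetric innovations it applies to estimation errors of a small fixed size.

In proving Theorems 2 and 3 we replace a complex weight by a probability distribution on a complex space, an idea that goes back in physics to Parisi [10]. For Theorem 2 we use a complex version of Föllmer's drift [6], and for Theorem 3 a Markov chain on complex variances. Theorem 1 then follows by exponential tilting and a passage to infinite arrays. We begin with two classical facts, due to Takagi and Carathéodory.

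**LEMMA 1.** (a) *A complex symmetric matrix can be written $\Omega\operatorname{diag}(b_1,\dots,b_n)\Omega^T$, where $\Omega$ is unitary and the $b_i$ are its singular values.*

(b) *If $g(z)=\sum_{k\ge1}g_kz^k$ has real part at most $M$ on $|z|<r$, then $|g_k|\le2Mr^{-k}$.*

The next four lemmas serve for Theorem 2. In them $\lambda=1$, the $X$'s are symmetric to order $m<\infty$, and $a=\|A\|$ is smaller than a suitable absolute constant. The letters $c,C$ denote absolute constants and $C_m$ a constant depending on $m$; their values may change. We write $\xi\cdot\xi'=\sum\xi_i\xi_i'$ without conjugation, $|\xi|$ for Euclidean length, and $\|\xi\|_2=(E|\xi|^2)^{1/2}$.

Let $B_t$, $0\le t\le1$, be a standard Brownian motion in $\mathbb R^n$, independent of the $X$'s, with filtration $\mathcal F_t$. Put

$$D=\operatorname{diag}(EX_i^2),\qquad R=2A(I-2DA)^{-1},\qquad f_i(y)=e^{-y^2EX_i^2/2}\,Ee^{yX_i}.$$

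The $f_i$ are entire, $|f_i(y)|\le e^{C|y|^2}$, and $\log f_i(y)=\sum_{k\ge3}\kappa_k(X_i)y^k/k!$ near zero.

**LEMMA 2.** *There is a complex matrix $H$ with $HH^T=R$ and $\|H\|^2\le Ca$, whose rows have squared lengths $d_i\le Ca$ with $\sum d_i^2\le C\Lambda^2$, such that*

$$Ee^Q=\det(I-2DA)^{-1/2}\,E\prod_if_i((HB_1)_i). \tag{9}$$

PROOF. With the notation of Lemma 1, let $H_0=\Omega\operatorname{diag}((2b_i)^{1/2})$ and $H=H_0(I-H_0^TDH_0)^{-1/2}$. Then $H_0H_0^T=2A$ and $HH^T=R$. The bounds follow from $\|H_0\|^2=2a$, $d_i\le C(H_0H_0^*)_{ii}$, and $\operatorname{tr}(H_0H_0^*)^2=4\Lambda^2$. Averaging $\exp(X\cdot H_0B_1)$ in both orders gives

$$Ee^Q=E\Big[\exp(\tfrac12B_1\cdot H_0^TDH_0B_1)\prod_if_i((H_0B_1)_i)\Big].$$

For a real $H_0$ of small norm, a linear substitution turns the right side into that of (9). Both expressions are holomorphic in $H_0$ for $\|H_0\|<c$, so they agree for complex $H_0$ too. ∎

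Choose an absolute $\delta>0$ such that $|f_i(y)-1|\le\frac12$ for $|y|\le3\delta$. Fix a smooth function $\chi$ on $\mathbb C$, equal to $1$ for $|y|\le2\delta$ and to $0$ for $|y|\ge3\delta$. Let $V_i=\chi\log f_i$ and $q_i=\chi f_i'/f_i$. For $y\in\mathbb C^n$ define

$$V(y)=\sum_iV_i(y_i),\qquad q(y)=(q_i(y_i))_{i},$$

$$J(y)=e^{-V(y)}\prod_if_i(y_i),\qquad N(y)=\Big[\sum_i(|y_i|-\delta)_+^2\Big]^{1/2}.$$

The map $q$ is bounded and $C$-Lipschitz, and $N$ is $1$-Lipschitz. The odd cumulants of $X_i$ of order below $2m+1$ vanish, so for all $y\in\mathbb C$,

$$|q_i(y)|\le C|y|^2,\qquad|q_i(y)+q_i(-y)|\le C_m|y|^{2m}. \tag{10}$$

Each $V_i$ has bounded real derivatives of the first two orders, and is holomorphic with derivative $q_i$ where $|y|<2\delta$. Elsewhere $|y|-\delta\ge\max(\delta,|y|/2)$. Consequently

$$|V(y+\xi)-V(y)-q(y)\cdot\xi|\le CN(y)|\xi|+C|\xi|^2, \tag{11}$$

$$|J(y)|\le e^{CN(y)^2},\qquad\text{and}\qquad J(y)=1\ \text{ if }N(y)\le\delta. \tag{12}$$

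**LEMMA 3.** *There are a vector $Y\in\mathbb C^n$ and a bounded adapted process $u_t\in\mathbb C^n$, both defined for every continuous path $B$, such that*

$$Y=H\Big(B_1+\int_0^1u_t\,dt\Big),\qquad u_t=H^TE[q(Y)\mid\mathcal F_t]. \tag{13}$$

*The first identity holds for every path and the second almost surely. As functions of the path, with the norm $\sup_t|B_t|$, the quantities $u_t$, $Y$, and $Y_i$ are Lipschitz with constants $Ca$, $Ca^{1/2}$, and $Cd_i^{1/2}$.*

PROOF. We use the usual contraction argument for forward–backward equations (compare [4]). Let $C_0$ be a Lipschitz constant for $q$. Consider the bounded continuous maps $U:[0,1]\times\mathbb C^n\to\mathbb C^n$ which are $2C_0$-Lipschitz in the second variable. Given $U$, $t$, and $y$, solve path by path

$$y_s=y+H(B_s-B_t)+R\int_t^sU(v,y_v)\,dv,\qquad t\le s\le1,$$

and set $\widetilde U(t,y)=Eq(y_1)$. Since $\|R\|\le Ca$ is small, Gronwall's inequality shows that $y_1$ is $2$-Lipschitz in $y$. It also shows that $y_1$ changes by at most $2\|R\|\sup|U-U'|$ when $U$ is replaced by $U'$. Thus $U\mapsto\widetilde U$ is a contraction of our class in the uniform norm.

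Take its fixed point, start from $t=0$, $y=0$, and put $Y=y_1$, $u_s=H^TU(s,y_s)$. The Markov property gives (13). By Gronwall's inequality again, each $y_s$ is $Ca^{1/2}$-Lipschitz in the path. The assertion for $u_t$ follows, and those for $Y$ and $Y_i$ then follow from the first identity in (13). ∎

From now on $N=N(Y)$, and

$$\Psi=V(Y)-\frac12\int_0^1u_t\cdot u_t\,dt-\int_0^1u_t\cdot dB_t.$$

**LEMMA 4.** *We have $\|N\|_2\le C_ma^m\Lambda$ and $|E\Psi-\frac12\sum_i\kappa_4(X_i)a_{ii}^2|\le Ca\Lambda^2$.*

PROOF. Let $Y^-$ be the value of $Y$ on the path $-B$, and let $\tilde q(y)=q(y)+q(-y)$. By (13),

$$Y+Y^-=R\int_0^1E[q(Y)+q(Y^-)\mid\mathcal F_t]\,dt.$$

Hence $\|Y+Y^-\|_2\le Ca(\|\tilde q(Y)\|_2+\|Y+Y^-\|_2)$. The last term can be absorbed on the left. Since $EY^-=EY$,

$$2|EY|\le\|Y+Y^-\|_2\le Ca\big(\|\tilde q(Y-EY)\|_2+|EY|\big).$$

Gaussian concentration and Lemma 3 give $E|Y_i-EY_i|^{2j}\le C_jd_i^j$ for each $j$. Using (10), and absorbing once more,

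$$|EY|\le C_ma\Big(\sum_id_i^{2m}\Big)^{1/2}\le C_ma^m\Lambda.$$

Also $(|y|-\delta)_+^2\le C_m|y|^{4m+4}$, so

$$EN(Y-EY)^2\le C_m\sum_i d_i^{2m+2}\le C_ma^{2m}\Lambda^2.$$

As $N\le N(Y-EY)+|EY|$, the first assertion follows.

Next, $\|q(HB_1)\|_2\le C\Lambda$ by (10), and $\|Y-HB_1\|_2\le Ca\|q(Y)\|_2$ by (13). Since $q$ is Lipschitz, these imply

$$\|q(Y)\|_2\le C\Lambda,\qquad\|Y-HB_1\|_2\le Ca\Lambda.$$

Thus $E\int|u_t|^2dt\le Ca\Lambda^2$. From (11) and the first assertion with $m=1$ we get $|EV(Y)-EV(HB_1)|\le Ca\Lambda^2$. The even part of $V_i$ is $\kappa_4(X_i)y^4/24+O(|y|^6)$ on all of $\mathbb C$, and $E(HB_1)_i^4=3R_{ii}^2$. Therefore

$$EV(HB_1)=\tfrac18\sum_i\kappa_4(X_i)R_{ii}^2+O(a\Lambda^2).$$

Finally, $R-2A$ has Hilbert–Schmidt norm at most $Ca\Lambda$, so $\sum|R_{ii}^2-4a_{ii}^2|\le Ca\Lambda^2$. ∎

The next lemma shows that $\Psi$ would be constant were it not for the cutoff $\chi$.

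**LEMMA 5.** *We have $E\prod_if_i((HB_1)_i)=E[J(Y)e^\Psi]$. Moreover $\Psi=E\Psi+\int_0^1\zeta_t\cdot dB_t$, where*

$$|\zeta_t|\le Ca^{1/2}E[N\mid\mathcal F_t]. \tag{14}$$

PROOF. Let $F_1(x)=\prod f_i((Hx)_i)$ and $F_t(x)=EF_1(x+B_{1-t})$. These functions are entire and solve the backward heat equation. By Itô's formula,

$$F_t\Big(B_t+\int_0^tu_s\,ds\Big)\exp\Big(-\int_0^tu_s\cdot dB_s-\frac12\int_0^tu_s\cdot u_s\,ds\Big)$$

is a local martingale. Its supremum is integrable, because $u$ is bounded, $a$ is small, and $|F_t(x)|e^{-Ca|x|^2}$ is bounded. Equating its means at $0$ and $1$ proves the first assertion.

The process $\zeta$ exists by martingale representation. Let $\Theta=V(Y)-\frac12\int u\cdot u\,dt$, which is a bounded function of the path. Take $\beta_s=\beta\,1_{(t,t']}(s)$, with $\beta$ a bounded, real, $\mathcal F_t$-measurable vector. Let $Y',u',\Theta'$ be the values of $Y,u,\Theta$ on the path $B+\tau\int_0^{\cdot}\beta_s\,ds$, where $\tau>0$. By Lemma 3, $u'-u=O(\tau)$ uniformly, and

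$$Y'-Y=H\int(\tau\beta_s+u_s'-u_s)\,ds,\qquad|Y'-Y|\le Ca^{1/2}\tau\int|\beta_s|\,ds.$$

The integrand in the first formula is adapted. So (13) yields

$$E[q(Y)\cdot(Y'-Y)]=E\int u_s\cdot(\tau\beta_s+u_s'-u_s)\,ds.$$

On the other hand, $\frac12(u'\cdot u'-u\cdot u)=u\cdot(u'-u)+O(\tau^2)$. The terms in $u'-u$ cancel, and (11) leaves

$$\Big|E\Theta'-E\Theta-\tau E\int u_s\cdot\beta_s\,ds\Big|\le Ca^{1/2}\tau\,E\Big[N\int|\beta_s|\,ds\Big]+O(\tau^2).$$

By the Cameron–Martin formula, applied conditionally on $\mathcal F_t$, the quotient $(E\Theta'-E\Theta)/\tau$ tends to $E[\Theta\int\beta_s\cdot dB_s]$. This limit equals $E\int(\zeta_s+u_s)\cdot\beta_s\,ds$. Hence

$$\Big|E\int\zeta_s\cdot\beta_s\,ds\Big|\le Ca^{1/2}E\int E[N\mid\mathcal F_s]\,|\beta_s|\,ds.$$

By adding over disjoint intervals and approximating, we extend this to every real square integrable predictable process $\beta_s$. It follows that $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ both satisfy (14) almost everywhere. ∎

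PROOF OF THEOREM 2. By scaling we may take $\lambda=1$. Let $\Xi=\Psi-E\Psi$. We have

$$EQ=\operatorname{tr}DA,\qquad ES^2=2\operatorname{tr}(DA)^2+\sum_i\kappa_4(X_i)a_{ii}^2,$$

$$-\tfrac12\log\det(I-2DA)=\operatorname{tr}DA+\operatorname{tr}(DA)^2+O(a\Lambda^2).$$

Lemmas 2, 4, and 5 therefore give

$$Ee^S=\exp\{\tfrac12ES^2+O(a\Lambda^2)\}\;E[J(Y)e^\Xi]. \tag{15}$$

Since $N$ is $Ca^{1/2}$-Lipschitz in the path, Gaussian concentration gives $Ee^{pN^2}\le2\exp(2pEN^2)$ for $0\le p\le c/a$. A real continuous martingale $M$ starting at zero satisfies $Ee^{M_1}\le(Ee^{2\langle M\rangle_1})^{1/2}$. By (14) and Jensen's inequality it follows that $E|e^\Xi|^4\le(Ee^{CaN^2})^{1/2}$. Together with (12), this shows

$$E|e^\Xi|^4+E|J(Y)|^4\le C\exp(C\,EN^2). \tag{16}$$

As $EN^2\le Ca^2\Lambda^2$, part (a) follows from (15) and (16).

For (b), note that $E|\Xi|^2\le CaEN^2$ and $P\{J(Y)\ne1\}\le\delta^{-2}EN^2$. If $EN^2\le1$, then (16) and Hölder's inequality give

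$$E|J(Y)e^\Xi-1|\le E\big[|\Xi|(1+|e^\Xi|)\big]+E\big[|J(Y)-1|\,|e^\Xi|\big]\le C\|N\|_2.$$

By Lemma 4 this is at most $\frac12$ when $a^m\Lambda\le\gamma$, for a small $\gamma<1$ depending on $m$. (This condition also makes $a$ small, since $a\le\Lambda$.) Then $Ee^S\ne0$ by (15).

Now fix $A$, and define $r$ by $r^{m+1}a^m\Lambda=\gamma$. The function $g(z)=\log Ee^{zS}-\frac12z^2ES^2$ is holomorphic for $|z|<r$ and is $O(z^3)$ at zero. By (a), its real part is at most $C(1+r^3a\Lambda^2)$. Since

$$r^3a\Lambda^2=\gamma^2(ra)^{1-2m}\ge\gamma^2,$$

that bound is at most $C_mr^3a\Lambda^2$. Lemma 1(b) gives $|g(z)|\le C_m|z|^3a\Lambda^2$ for $|z|\le r/2$. This proves (b) with $c_m=2^{-m-1}\gamma$.

For (c), constants may depend on the distribution. Use $n+1$ variables and the form

$$Q_n=\sum_{j=1}^nX_j^2+n^{-1/2}X_0\sum_{j=1}^nX_j.$$

Its matrix has norm at most $\frac32$, and $\Lambda^2=n+\frac12$. Let $\mu=EX_1^{2m+1}/m!\ne0$. For small $|z|$ and all complex $h$,

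$$\frac{Ee^{zX_1^2+hX_1}}{\varphi(z)}=1+h\big(\mu z^m+O(|z|^{m+1})\big)+O\big(|h|^2e^{C|h|^2}\big).$$

Put $z=wn^{-1/(2m+2)}$ and $h=zX_0n^{-1/2}$. The $n$th power of the last expression tends to $\exp(\mu w^{m+1}X_0)$. For $w$ in a bounded set it is dominated by $\exp(C|X_0|+C|z|^2X_0^2)$. Consequently

$$\varphi(z)^{-n}Ee^{zQ_n}\to E\exp(\mu w^{m+1}X_0),$$

locally uniformly in $w$.

The entire function $Ee^{yX_0}$ has order at most two. If it had no zero, Hadamard's theorem would make $X_0$ normal with mean zero, contrary to $\mu\ne0$. By Hurwitz's theorem, $Ee^{zQ_n}$ has for large $n$ a zero $z_n=O(n^{-1/(2m+2)})$. The matrices of the forms $z_nQ_n$ are as required. ∎

Three more lemmas are needed for Theorem 3. We treat a symmetric variable as a mixture of normal variables with complex variances, in the spirit of [2]. For $X$ satisfying (7), define a linear functional by

$$\ell(w^k)=2^kEX^{2k}/EZ^{2k},\qquad k=0,1,\dots.$$

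Then $\ell((1-sw)^{-1/2})=\varphi(s)$ and $\limsup\ell(w^k)^{1/k}\le1/\rho$. So $\ell$ acts termwise on every power series whose radius of convergence exceeds $1/\rho$. For $|s|,|u|<\rho$ put

$$\ell_s(f)=\frac{\ell\big(f(w)(1-sw)^{-1/2}\big)}{\varphi(s)},\qquad h_u(w)=\frac{1+uw}{1-uw},\qquad p(u,s)=\ell_s(h_u).$$

The positivity in the following lemma is a case of Ruscheweyh's convolution theorem for prestarlike functions [12]. We give a direct proof.

**LEMMA 6.** *We have $\operatorname{Re}p(u,s)>0$ for $|u|,|s|<\rho$. Let $|s|<r<\rho$, and let $f$ be continuous for $|w|\le1/r$ and holomorphic inside. Then*

$$\ell_s(f)=\int f(w)\operatorname{Re}p(1/w,s)\,d\nu(w), \tag{17}$$

*where $\nu$ is the uniform distribution on $|w|=1/r$.*

PROOF. Write $p_0=p(s,s)=1+4s\varphi'(s)/\varphi(s)$, so that $\operatorname{Re}p_0>0$. Differentiation gives

$$4s\,\partial_sp=\ell_s(h_uh_s)-p\,p_0.$$

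For $0<r<\rho$, the minimum of $\operatorname{Re}p$ over $|u|,|s|\le r$ is attained at a point with $|u|=|s|=r$. If $u=s$ there, the minimum is positive. Otherwise $(s+u)/(s-u)=i\tau$ with $\tau$ real, and

$$h_uh_s=1-i\tau(h_u-h_s).$$

At the minimum, the angular derivative of $\operatorname{Re}p$ in $s$ vanishes and the radial derivative is nonpositive. That is, $4s\,\partial_sp=-\mu$ with $\mu\ge0$. Combining these formulas we find $p\,(p_0+i\tau)=1+\mu+i\tau p_0$, whence

$$\operatorname{Re}p=\frac{(1+\mu+\tau^2)\operatorname{Re}p_0}{|p_0+i\tau|^2}>0.$$

Since $p(u,s)=1+2\sum_{k\ge1}\ell_s(w^k)u^k$, formula (17) holds for powers of $w$. It extends to $f$ by uniform approximation. ∎

Suppose now that each $X_i$ is symmetric and satisfies (7), and let $\|A\|<r<\rho$. Let $\mathcal H$ be the algebra of functions continuous on the polydisc $\max|w_i|\le1/r$ and holomorphic inside, with the uniform norm. Let $L_i$ apply the functional belonging to $X_i$ in the variable $w_i$. By Cauchy's estimates the $L_i$ are bounded commuting operators on $\mathcal H$. Their product $L$ is a bounded functional with $L1=1$ and $LL_i=L$. Put

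$$W=\operatorname{diag}(w_i),\qquad G(w)=\det(I-WA)^{-1/2},\qquad G(0)=1.$$

**LEMMA 7.** *We have $Ee^Q=LG\ne0$. There is a probability measure $\pi$ on the torus $|w_1|=\dots=|w_n|=1/r$ such that*

$$L(fG)=LG\cdot\int f\,d\pi\qquad\text{for all } f\in\mathcal H. \tag{18}$$

PROOF. Every mixed moment of independent $N(0,w_i/2)$ variables is a polynomial in $w$, and $L$ sends it to the corresponding moment of the $X$'s. This is where symmetry is used. Hence $Ee^{zQ}$ and $L\det(I-zWA)^{-1/2}$ have the same Taylor series. Both are holomorphic for $|z|\,\|A\|<r$, so $Ee^Q=LG$.

The determinant is affine in $w_i$. Therefore

$$G=G|_{w_i=0}\,(1-s_iw_i)^{-1/2},$$

where $s_i\in\mathcal H$ does not depend on $w_i$. The determinant cannot vanish while all $|w_j|<1/\|A\|$, and this forces $|s_i|\le\|A\|$. Thus $L_iG=G|_{w_i=0}\,\varphi_i(s_i)$ has no zero, and

$$T_if=L_i(fG)/L_iG$$

defines an operator on $\mathcal H$. As $T_if$ does not depend on $w_i$, we have $L(G\,T_if)=L(fG)$. (The $T_i$ are heat bath updates for a complex weight. For other uses of such updates see [9] and [13].)

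By (17), on the torus $T_i$ agrees with a genuine Markov operator. That operator redraws $w_i$ from the density $\operatorname{Re}p_i(1/w_i,s_i)$, which is bounded away from zero by compactness. So $T=T_1\cdots T_n$ has a transition density with respect to $\nu^n$ which is bounded away from zero. By Doeblin's theorem there is a probability measure $\pi$ such that $T^jf\to\int f\,d\pi$ uniformly on the torus. For $f\in\mathcal H$ the convergence is uniform on the polydisc, by the maximum principle.

Letting $j\to\infty$ in $L(fG)=L(G\,T^jf)$ proves (18). The choice $f=1/G$ makes the left side of (18) equal to $1$, so $LG\ne0$. ∎

The last lemma is a device of Chen, Garza-Vargas, Tropp, and van Handel [3].

**LEMMA 8.** *If a polynomial $g$ of degree at most $d$, $d\ge1$, satisfies $|g(1/n)|\le M$ for $n=1,2,\dots$, then $|g'(0)|\le8d^4M$.*

PROOF. Let $n_0=2d^2$, and let $M'$ be the maximum of $|g|$ on $[0,1/n_0]$. Markov's inequality for polynomials gives $|g'|\le n_0^2M'$ there. Each point of the interval is within $1/(2n_0^2)$ of a point $1/n$ of the interval. So $M'\le M+M'/2$, and $|g'(0)|\le2n_0^2M$. ∎

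PROOF OF THEOREM 3. (a) By Lemma 7, $\log Ee^Q$ is holomorphic on the ball $\|A\|<\rho$ of complex symmetric matrices. Write its derivative in the direction $A'$ as $\frac12\operatorname{tr}[\Gamma(A)A']$, with $\Gamma(A)$ symmetric. Differentiating $G$ and using (18),

$$\Gamma(A)=\int(I-WA)^{-1}W\,d\pi.$$

Let $\Gamma_j$ be the homogeneous part of degree $j$ of the holomorphic function $\Gamma$. If $U$ is symmetric and unitary, and $|z|<r<\rho$, then

$$I+2z\Gamma(zU)U=\int(I-zWU)^{-1}(I+zWU)\,d\pi.$$

Since $\|zWU\|<1$, the Hermitian part of this matrix is positive. On a circle $|z|=t$ that Hermitian part has mean $I$, and its $k$th Fourier coefficient is $t^k\Gamma_{k-1}(U)U$. By the Cauchy–Schwarz inequality this coefficient has norm at most $1$. Letting $t\uparrow\rho$ gives $\|\Gamma_{k-1}(U)\|\le\rho^{-k}$.

Write $A=\Omega\operatorname{diag}(b_i)\Omega^T$. Replacing the $b_i$ by numbers of modulus one produces a symmetric unitary matrix. The maximum principle in these $n$ variables therefore yields

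$$\|\Gamma_{k-1}(A)\|\le\rho^{-k}\|A\|^{k-1}\qquad\text{for every } A.$$

Consider the path $A_t=\Omega\operatorname{diag}(\min(b_i,t))\Omega^T$. It satisfies $\|A_t\|\le t$, and for almost every $t$ its derivative has trace norm $\#\{i:b_i>t\}$. The homogeneous part of degree $k$ of $\log Ee^Q$ is $\kappa_k(Q)/k!$. Integrating its derivative along the path, we obtain

$$\frac{|\kappa_k(Q)|}{k!}\le\frac1{2\rho^k}\int_0^\infty t^{k-1}\,\#\{i:b_i>t\}\,dt=\frac{1}{2k\rho^k}\sum_ib_i^k.$$

(b) Let $t=2\lambda^2|s|\le\frac14$. Termwise comparison with the normal law gives

$$|\varphi(s)|\ge2-(1-t)^{-1/2}>0.84,\qquad|4s\varphi'(s)|\le2t(1-t)^{-3/2}<0.78.$$

(c) If (8) holds, the cumulant series converges for $\|A\|<\rho$, and its exponential is the moment series. Taking $n=1$ shows that $\varphi$ is finite on $(0,\rho)$, and then $Ee^Q\ne0$ on the whole ball. So we may work under the second hypothesis. By Theorem 2(c) all odd moments vanish. The moments determine the distribution, so it is symmetric. The case $n=1$ shows that $\varphi$ has no zero in the disc. Put $v=\varphi'/\varphi$.

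Fix complex $s,t$ and a real $r>1$ with $r\max(|s|,|t|)<\rho$, and let

$$Q_n=s\sum_{i=1}^nX_i^2+\frac{t-s}{n}\Big(\sum_{i=1}^nX_i\Big)^2.$$

Its matrix has norm at most $\max(|s|,|t|)$. On $|z|\le r$, then, $0<|Ee^{zQ_n}|\le e^{Mn}$ with $M$ independent of $n$. By Lemma 1(b),

$$|\kappa_k(Q_n)|/k!\le2Mnr^{-k}.$$

The moments of $nQ_n$ are polynomials in $n$, and hence so is $n^k\kappa_k(Q_n)$. By the last bound its degree is at most $k+1$. Thus $\kappa_k(Q_n)/k!=ng_k(1/n)$ for a polynomial $g_k$ of degree at most $k+1$. Lemma 8 gives

$$|g_k'(0)|\le16M(k+1)^4r^{-k}. \tag{19}$$

We identify $g_k'(0)$. Weight the law of each $X_i$ by $e^{zsx^2}/\varphi(zs)$. This gives a symmetric complex measure of mass one and second moment $v(zs)$. Under the product of these measures, the $2j$th moment of $n^{-1/2}\sum X_i$ is $v(zs)^jEZ^{2j}+O(1/n)$, uniformly for small $z$. Therefore

$$\varphi(zs)^{-n}Ee^{zQ_n}\to[1-2z(t-s)v(zs)]^{-1/2},$$

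in the sense that each Taylor coefficient in $z$ converges. The same is then true of the logarithms. Since $ng_k(1/n)=ng_k(0)+g_k'(0)+O(1/n)$, we conclude that near zero

$$\sum_{k\ge1}g_k'(0)z^k=-\tfrac12\log[1-2z(t-s)v(zs)].$$

By (19) the series converges for $|z|<r$, so the expression in brackets does not vanish at $z=1$. We have shown that $1+2sv(s)\ne2tv(s)$ for all $|s|,|t|<\rho$. Hence $|1+2sv(s)|>|2sv(s)|$, which is the same as $\operatorname{Re}[1+4sv(s)]>0$. ∎

PROOF OF THEOREM 1. Constants now depend on $m$ and $\eta$. Scale the variables and the coefficients so that $\lambda=\sigma=1$. Since $\eta\Lambda^2\le\sigma^2\le3\Lambda^2$, the quantities $\Lambda$ and $\Delta\|A\|$ are bounded above and below.

Suppose first that the array is finite, and let $K(z)=\log Ee^{zS}$. Apply to $zA$ the bound (6) if $m<\infty$, and Theorem 3(a) and (b) if $m=\infty$. In both cases

$$|K(z)-z^2/2|\le C|z|^3/\Delta\qquad\text{for }|z|\le c\Delta^{m/(m+1)}. \tag{20}$$

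From (5),

$$|Ee^{zS}|\le C\exp\{\tfrac12\operatorname{Re}z^2+C|z|^3/\Delta\}\qquad\text{for }|z|\le c\Delta. \tag{21}$$

Put $t_0=c_1\Delta^{m/(m+1)}$, with $c_1$ small. Cauchy's estimates and (20) give

$$|K'''(z)|\le C/\Delta,\qquad|K''(z)-1|\le\tfrac14\qquad\text{for }|z|\le2t_0.$$

We also take $c_1$ so small that (21) holds for $|z|\le2c_1\Delta$, with its cubic term at most $|z|^2/8$.

For $0\le x\le t_0/4$ there is a $\theta\in[4x/5,4x/3]$ with $K'(\theta)=x$. By convexity $\mathcal I(x)=\theta x-K(\theta)$. Writing $v=K''(\theta)^{1/2}$, we have

$$\theta=x+O(x^2/\Delta),\qquad v=1+O(x/\Delta),\qquad\mathcal I(x)=x^2/2+O(x^3/\Delta). \tag{22}$$

Let $P_\theta$ have density $e^{\theta S-K(\theta)}$ with respect to $P$, and let $\psi$ be the characteristic function of $S-x$ under $P_\theta$. For $|t|\le t_0$, Taylor's formula shows that $\log\psi(t)=-v^2t^2/2+O(|t|^3/\Delta)$, with real part at most $-3t^2/8$. For $t_0\le|t|\le c_1\Delta$ we have $\theta\le|t|/3$ and $K(\theta)\ge0$, so (21) gives

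$$|\psi(t)|\le C\exp(5\theta^2/8-3t^2/8)\le Ce^{-t^2/4}.$$

In this second range $t^2\ge c_1^2\Delta$, because $m\ge1$. In both ranges, then,

$$|\psi(t)-e^{-v^2t^2/2}|\le Ct^2e^{-t^2/4}/\Delta.$$

By Esseen's smoothing inequality, the distribution function of $S-x$ under $P_\theta$ is uniformly within $C/\Delta$ of that of $vZ$. The function $e^{-\theta y}1_{\{y\ge0\}}$ has total variation at most $2$. Hence

$$e^{\mathcal I(x)}P\{S\ge x\}=E_\theta[e^{-\theta(S-x)};S\ge x]=h(\theta v)+O(1/\Delta),$$

where

$$h(y)=E[e^{-yZ};Z\ge0]=e^{y^2/2}P\{Z\ge y\}.$$

For $y\ge0$ we have $h(y)\ge c/(1+y)$ and $|h'(y)|\le C/(1+y)^2$. Since $\theta v\ge x/2$, it follows from (22) that $h(\theta v)=h(x)+O(1/\Delta)$. Division by $h(x)$ proves (3), and (4) is an immediate consequence.

Finiteness of the array was used only to obtain (20) and (21). In general, let $S_n$ be the part of (2) with $|i|,|j|\le n$. Truncation increases neither $\|A\|$ nor $\Lambda$. So both bounds hold for $S_n$, with the $\Delta$ of the full array and with $z^2ES_n^2$ in place of $z^2$. After halving $c$, the second bound, taken at $2\operatorname{Re}z$, shows that $E|e^{zS_n}|^2$ is bounded in $n$. Since $S_n\to S$ in quadratic mean, $Ee^{zS_n}\to Ee^{zS}$. By the first bound the logarithms form a normal family on the disc in (20). Both bounds therefore pass to $S$. ∎
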